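\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A note on the price of switching weights\\ in $R$-linear bounds for gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Huang proved that a gradient method on a strictly convex quadratic converges
$R$-linearly if its stepsizes are bounded away from zero and do not exceed the inverse of a
weighted Rayleigh quotient of a recent gradient. A fixed weight with values in $[1,W]$ costs
at most a factor $\sqrt W$ in such an estimate. We determine how far the result extends when
the weight changes from step to step. For inverse stepsizes in the spectral interval, the rate
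$1-1/\kappa$ survives, where $\kappa$ is the condition number, and the constant does not
depend on the dimension. However, for fixed memory and $\kappa\ge10$, the best such constant is
$\sqrt W^{\,\gamma_\infty\log\kappa+O(1)}$ as $W\to\infty$, where
$\gamma_\infty\approx0.5864$ is determined by a dilogarithm equation. If only two weights are
used, the exponent for large $W$ is $(\gamma_2+o(1))\log\kappa$ as $\kappa\to\infty$, with
$\gamma_2\approx0.2266$. Both lower bounds use specially constructed weights, and both hold
for exact line searches without retards.
\end{abstract}

\section{Introduction}\label{intro}
This note is about worst-case estimates for the problem
\begin{equation}\label{quad}
  \min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-b^\top x,
\end{equation}
where $A$ is symmetric positive definite, with extreme eigenvalues $\lambda_1<\lambda_n$ and
condition number $\kappa=\lambda_n/\lambda_1$. With $g_k=\nabla f(x_k)$, a gradient method
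takes the steps
\begin{equation}\label{iter}
  x_{k+1}=x_k-\alpha_kg_k,\qquad\text{so that}\qquad g_{k+1}=(I-\alpha_kA)g_k,
\end{equation}
and stops if $g_k=0$. Many stepsizes are inverses of a weighted Rayleigh quotient
\[
  \mu_\psi(g)=\frac{g^\top A\psi(A)g}{g^\top\psi(A)g},
\]
where the \emph{weight} $\psi$ is positive on the spectrum. The choice
$\alpha_k^{-1}=\mu_\psi(g_k)$ is the exact line search for the merit function
$g^\top A^{-1}\psi(A)g$, see \cite{hdlz,pwz}. It gives steepest descent for $\psi=1$. Using
$g_{k-1}$ in place of $g_k$, with $\psi(z)=1$ or $\psi(z)=z$, gives the two
Barzilai--Borwein (BB) methods \cite{bb}. Friedlander et al.\ \cite{fmmr} allowed longer
retards and weights $z^{\rho(k)}$, $\rho(k)\ge0$, that depend on the iteration.

Raydan \cite{raydan} proved that the BB method converges, and Dai and Liao \cite{dl} proved
that it does so $R$-linearly. Dai \cite{dai} extracted from this analysis a general sufficient
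condition, Property A. Li and Sun \cite{ls} obtained the rate $1-1/\kappa$ for the BB method,
and N.~Huang \cite{nh} obtained corresponding rates under Property A. Li and Huang \cite{lh}
then proposed Property B. It asks that
$\mu_\psi(g_{v(k)})\le\alpha_k^{-1}\le M_1$, where $\psi$ is a fixed weight and $g_{v(k)}$ is
one of the last $m$ gradients, and it implies
\begin{equation}\label{rlin}
  \|g_k\|\le C\theta^k\|g_0\|,\qquad \theta=1-\lambda_1/M_1 .
\end{equation}
For $M_1\ge\lambda_n$ the constant stepsize $1/M_1$ is admissible, so $\theta$ cannot be
lowered for this class. What can be improved is the constant $C$ and the freedom allowed in
the weight.

A fixed weight with values in $[1,W]$ is removed by the substitution
$g\mapsto\psi(A)^{1/2}g$, at the price of a factor $\sqrt W$ in $C$. Yang and Yuan
\cite{yy1,yy2} recently used this substitution to carry their results for the BB method,
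including the sharp asymptotic rate $(\kappa-1)/(\kappa+1)$, to every fixed weight. It is not
available when the weight changes. Azmi and Kunisch \cite{ak} obtained estimates in Hilbert
space, hence free of the dimension, for arbitrary switching between the two BB stepsizes.
General weights with values in $[1,W]$ can be treated through Property A or its extension,
Property GA of \cite{lh}. The constants of \cite{lh} then grow like $\sqrt W^{\,n-1}$. We know
of no earlier lower bound showing that switching costs more than $\sqrt W$.

In this note we find the correct power of $W$. Take $M_1=\lambda_n$, and let $C_s$ be the best
constant in \eqref{rlin}, over all dimensions, when at most $s$ weights with values in $[1,W]$
are used. For fixed $m$ and $\kappa\ge10$, and for all sufficiently large $W$, we prove that
\[
  C_1=O(\sqrt W),\qquad
  C_2=\sqrt W^{\,(\gamma_2+o(1))\log\kappa},\qquad
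  C_\infty=\sqrt W^{\,\gamma_\infty\log\kappa+O(1)} .
\]
Here $o(1)$ refers to $\kappa\to\infty$, the $O(1)$ in the last exponent is absolute, and
logarithms are natural. The constants $\gamma_2\approx0.2266$ and $\gamma_\infty\approx0.5864$
are defined in \eqref{gamma2} and \eqref{gammainf}. Thus unrestricted switching costs one more
factor $\sqrt W$ each time $\kappa$ is multiplied by $e^{1/\gamma_\infty}\approx5.50$.

Three earlier ideas enter the proofs. Grouping eigenvalues into intervals to remove the
dimension is used in \cite{ak}. A weighted geometric mean of two spectral components serves as
a Lyapunov function in \cite{yy1,yy3}. There the components are the fixed ends of the spectrum,
whereas we average over bands that move through it. Our example with two weights perturbs the
zigzag of steepest descent described by Akaike \cite{akaike}.

Section \ref{main} contains the upper bounds and the matching examples.
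Section \ref{disc} gives some consequences and open questions.

\section{Main results}\label{main}
By a rotation, a scaling and a merging of equal eigenvalues, we may take
\[
  A=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\},\qquad 1=\lambda_1<\dots<\lambda_n=\kappa .
\]
We write $L=\log\kappa$ and $\theta=1-1/M_1$. The following is the switched form of Property B.

\medskip
\noindent\textbf{Property SB:} There are an integer $m\ge1$ and constants $M_1>1$ and $W\ge1$
such that, for every $k$,\\
(i) $1\le\alpha_k^{-1}\le M_1$;\\
(ii) for some integer $v(k)\in[\max\{k-m+1,0\},k]$ and some weight $\psi_k$ with
$1\le\psi_k(\lambda_i)\le W$ for all $i$,
\begin{equation}\label{SB}
  \alpha_k^{-1}\ge\mu_{\psi_k}(g_{v(k)}).
\end{equation}

We call the stepsizes \emph{exact} if equality holds in \eqref{SB}. Exact stepsizes satisfy (i)
with $M_1=\kappa$. Only the values of a weight on the spectrum matter. They can be interpolated
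by a polynomial of the form $\frac12+p^2$, so the analyticity required in \cite{lh} is no
restriction.

For $s\in\{1,2,\dots,\infty\}$, let $C_s(\kappa,m,W)$ be the supremum of
$\|g_k\|/(\theta^k\|g_0\|)$ over all $n$, all $A$ with condition number $\kappa$, all
$g_0\ne0$, all $k\ge0$, and all stepsizes that have Property SB with $M_1=\kappa$ and at most
$s$ distinct weights. The substitution $g\mapsto\psi(A)^{1/2}g$ gives
\begin{equation}\label{one}
  C_1(\kappa,m,W)\le\sqrt W\,C_\infty(\kappa,m,1),
\end{equation}
and the last factor is finite by Theorem \ref{upper} below.

We first explain why Property A does not suffice. It consists of (i) and the following
condition, with a constant $M_2$: if, for some $l$ and $\varepsilon>0$, each of the last $m$
gradients satisfies $\sum_{i\le l}(g^{(i)})^2\le\varepsilon$ and
$(g^{(l+1)})^2\ge M_2\varepsilon$, then $\alpha_k^{-1}\ge\frac23\lambda_{l+1}$. Property SB
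implies this with $M_2=2W$, because the components $i>l$ then carry at least two thirds of
$g_{v(k)}^\top\psi_k(A)g_{v(k)}$. For fixed $A$, the constants in \cite[Section 3]{lh} grow
like $M_2^{(n-1)/2}$. Under Property A alone this exponent is nearly optimal.

\medskip
\noindent\textbf{Example 1.} Let $\kappa>3$, $M_2\ge4$, $B=\sqrt{M_2}/2$, $\rho=1-3/\kappa$ and
$K=\lfloor(n-1)\log B/\log(2/\rho)\rfloor$. Start from $g_0^{(1)}=1$ and $g_0^{(i)}=B^{i-n}$
for $i\ge2$. Take $\alpha_k=3/\kappa$ for $k<K$ and $\alpha_k=1/\kappa$ afterwards. In the limit
$\lambda_2,\dots,\lambda_{n-1}\to\kappa$, the first $K$ steps multiply the first component by
$\rho$ and the others by $-2$. Hence $|g_k^{(l+1)}|\le B|g_k^{(l)}|$ for all $l$ and all
$k\le K$. For distinct eigenvalues close to this limit, the hypothesis in Property A is
therefore never met before step $K$. From step $K$ on, its conclusion always holds. So Property
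A is satisfied, and yet
\[
  \frac{\|g_K\|}{\|g_0\|}\ge\frac{2^K}{\sqrt n}
  \ge\frac1{2\sqrt n}\Bigl(\frac{M_2}4\Bigr)^{\zeta(n-1)/2},
  \qquad \zeta=\frac{\log2}{\log(2/\rho)}\to1\quad(\kappa\to\infty).
\]

To obtain a bound free of $n$, we work with bands of the spectrum. For a set
$S\subset\mathbb R$ and for $t,u>0$, put
\[
  P(g,S)=\sum_{i:\ \log\lambda_i\in S}(g^{(i)})^2,\qquad
  \ell(t,u)=\log\max\{1-t,\ te^u-1\}.
\]
By \eqref{iter},
\begin{equation}\label{band}
  P(g_{k+1},S)\le e^{2\ell(\alpha_ke^y,\,u)}P(g_k,S)\qquad\text{whenever }S\subset[y,y+u].
\end{equation}
The first lemma finds a band that starts below every admissible inverse stepsize and controls
the whole gradient.

\begin{lemma}\label{edge}
Let $g\ne0$, $W\ge1$, $\delta>0$ and $H=W(1+1/\delta)^2$. There is $y\in[0,L]$ such that
$e^y\le\mu_\psi(g)$ for every weight with values in $[1,W]$, and
\begin{equation}\label{edgeineq}
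  P(g,[0,u])\le He^{u-y}P(g,[y,y+\delta])\qquad\text{for all }u\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $F(u)=P(g,(-\infty,u])$. Let $\psi$ minimize $\mu_\psi(g)$ among the weights with values
in $[1,W]$, and denote the minimum by $e^r$, so that $r\in[0,L]$. Comparing the positive and
negative terms in
$\sum_i\psi(\lambda_i)(\lambda_ie^{-r}-1)(g^{(i)})^2=0$ gives
$\delta P(g,(r+\delta,\infty))\le WF(r)$. Hence $\|g\|^2\le(1+W/\delta)F(r+\delta)$.

The maximum of $e^{-u}F(u)$ on $[0,r+\delta]$ is attained at some point $z=\log\lambda_i$.
Treating $u\le r+\delta$ and $u>r+\delta$ separately, we get
\[
  F(u)\le(1+W/\delta)e^{u-z}F(z)\qquad\text{for all }u\ge0 .
\]
Put $y=\max\{z-\delta,0\}$, so that $y\le r$ and $y\le z$. Since
$F(z-\delta)\le e^{-\delta}F(z)$, we have
\[
  P(g,[y,y+\delta])\ge(1-e^{-\delta})F(z)\ge F(z)/(1+1/\delta).
\]
The two displays give \eqref{edgeineq}.
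\end{proof}

The second lemma bounds the average effect of one step on a window of the spectrum. Define
\[
  \Phi(u)=\int_0^u\log(e^\xi-1)\,\mathrm d\xi=\frac{u^2}2-\frac{\pi^2}6+\mathrm{Li}_2(e^{-u}),
\]
where $\mathrm{Li}_2(z)=\sum_{j\ge1}z^j/j^2$. This function is strictly convex, is negative for
small $u>0$, and tends to infinity. It therefore has exactly one positive zero $d_*$, and the
series gives $1.70<d_*<1.71$. Set
\begin{equation}\label{gammainf}
  \gamma_\infty=1/d_*\approx0.5864,\qquad \Gamma=e^{d_*}\approx5.504 .
\end{equation}
For parameters $0<\delta<D$, put $d=D-\delta$ and
\begin{equation}\label{params}
  \vartheta=\max\Bigl\{\theta,\ \tanh\frac D2,\ \exp\frac{\Phi(D)-\Phi(\delta)}d\Bigr\},
  \qquad \Lambda=\frac1d\log\frac{e^D-1}{e^\delta-1}.
\end{equation}

\begin{lemma}\label{average}
For every $t\ge1-\theta$,
\[
  J(t):=\frac1d\int_\delta^D\ell(t,u)\,\mathrm du\le\log\vartheta+\Lambda\max\{\log t,0\}.
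\]
\end{lemma}
\begin{proof}
Let $t_0=2/(1+e^D)$ and $t_1=2/(1+e^\delta)$, so that $t_0<t_1<1$. For $t\le t_0$ we have
$J(t)=\log(1-t)$. This proves the claim in that range, and it shows that
$J(t_0)=\log\tanh(D/2)$.

For $t\ge t_1$ the integrand is $\log(te^u-1)$, so
\[
  tJ'(t)=\frac1d\log\frac{te^D-1}{te^\delta-1}.
\]
The right side is positive, decreases in $t$, and equals $\Lambda$ at $t=1$. Since
$J(1)=(\Phi(D)-\Phi(\delta))/d$, the claim holds for $t\ge t_1$, and $J(t_1)\le\log\vartheta$.

It remains to show that $J$ is a convex function of $\log t$ on $[t_0,t_1]$. Put
$z=2(1-t)/t$ and $Z=e^D-1$, so that $0<z\le Z$. The two branches of $\ell(t,\cdot)$ meet at
$u=\log(1+z)$. Differentiation gives $tJ'(t)=\chi(z)/d$, where
\[
  \chi(z)=\log\Bigl(\frac{2Z}z-1\Bigr)-\frac{2\log(1+z)}z+\frac{2\delta}z .
\]
Now
\[
  z\chi'(z)=-\frac{2Z}{2Z-z}+2\Bigl(\frac{\log(1+z)}z-\frac1{1+z}\Bigr)-\frac{2\delta}z .
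\]
The first term is less than $-1$. The expression in parentheses is at most
$(1+z)^{-1/2}-(1+z)^{-1}\le1/4$. Thus $\chi$ decreases in $z$, and so $tJ'(t)$ increases
in $t$.
\end{proof}

We can now give the convergence estimate.

\begin{theorem}\label{upper}
Let the method \eqref{iter} be applied to \eqref{quad} with stepsizes having Property SB. For
all $0<\delta<D$ and all $k\ge0$, with the notation \eqref{params},
\begin{equation}\label{upperbound}
  \|g_k\|\le\bigl(We^\delta(1+1/\delta)^2\bigr)^{(1+L/d)/2}\,
  \kappa^{1/2+m\Lambda}\,\vartheta^k\|g_0\| .
\end{equation}
In particular, \eqref{rlin} holds with a constant that depends only on $\kappa$, $M_1$, $m$
and $W$.
\end{theorem}
\begin{proof}
Fix $K$ with $g_K\ne0$. For $0\le k\le K$, let $y_k$ be the point that Lemma \ref{edge} assigns
to $g_k$, and put $Y_k=\min_{k\le j\le K}y_j$. The sequence $Y_k$ is nondecreasing and lies in
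$[0,L]$. For $0\le j<K$ let $t_j=\alpha_je^{Y_{j+1}}$. By (i), $t_j\ge1-\theta$. By (ii),
$\alpha_j^{-1}\ge e^{y_{v(j)}}$, and hence
$\log t_j\le Y_{j+1}-Y_{\max\{j+1-m,0\}}$. Each increment of $Y$ occurs in at most $m$ of these
differences, so
\begin{equation}\label{delay}
  \sum_{j<K}\max\{\log t_j,0\}\le mL .
\end{equation}

Choose an offset $\omega\in[0,d)$, and let $c(y)$ be the smallest point of $\omega+d\mathbb Z$
that exceeds $y$. Put $k_0=K$. Given $k_l$, let $k_{l+1}$ be the largest $k<k_l$ with
$c(y_k)<c(y_{k_l})$. Let $k_r$ be the last index obtained in this way, and put $k_{r+1}=0$.
The values $c(y_{k_l})$, $0\le l\le r$, are distinct, so $r\le(c(L)-c(0))/d$.

Let $0\le l\le r$. By construction, $c(y_k)\ge c(y_{k_l})$ for all $k_{l+1}<k\le K$. Therefore,
if $k_{l+1}\le j<k_l$, then $Y_{j+1}\le y_{k_l}$ and $c(Y_{j+1})=c(y_{k_l})$. For these $j$,
\[
  S_l:=[y_{k_l},y_{k_l}+\delta]\subset[Y_{j+1},Y_{j+1}+u_j],
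  \qquad u_j:=c(Y_{j+1})-Y_{j+1}+\delta .
\]
Write $B_l=P(g_{k_l},S_l)$. Then \eqref{band} gives
\[
  B_l\le\exp\Bigl(2\sum_{j=k_{l+1}}^{k_l-1}\ell(t_j,u_j)\Bigr)P(g_{k_{l+1}},S_l).
\]
For $l=r$ the last factor is at most $\|g_0\|^2$. For $l<r$ it is at most
$H\exp(\delta+y_{k_l}-y_{k_{l+1}})B_{l+1}$ by \eqref{edgeineq}. The same inequality gives
$\|g_K\|^2\le He^{L-y_K}B_0$. Combining these bounds, we obtain
\begin{equation}\label{chain}
  2\log\frac{\|g_K\|}{\|g_0\|}\le
  \Bigl(1+\frac{c(L)-c(0)}d\Bigr)\log(He^\delta)+L+2\sum_{j<K}\ell(t_j,u_j).
\end{equation}

Now average \eqref{chain} over $\omega\in[0,d)$. The numbers $t_j$ and $Y_j$ do not depend on
$\omega$. For fixed $y$, the difference $c(y)-y$ is uniformly distributed on $(0,d]$. Hence
$c(L)-c(0)$ has mean $L$, and $\ell(t_j,u_j)$ has mean $J(t_j)$. By Lemma \ref{average} and
\eqref{delay},
\[
  \sum_{j<K}J(t_j)\le K\log\vartheta+m\Lambda L .
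\]
This proves \eqref{upperbound}. For the last assertion take $D=\log(1+\theta)$ and
$\delta=D/2$, which gives $\vartheta=\theta$.
\end{proof}

The exponent of $W$ in \eqref{upperbound} improves as $d$ grows, but for small $\delta$ the
requirement $\vartheta<1$ stops $d$ near $d_*$. The next theorem shows that this obstruction is
real. Its gradient is a fixed profile that moves up the spectrum and is multiplied by
$\Gamma-1\approx4.5$ at every step.

\begin{theorem}\label{lower}
Let $\sigma_*=\Gamma-1$, let $N\ge m$ be an integer, and suppose that $\kappa\ge\Gamma$ and
$W\ge172N^2\sigma_*^{2N}$. Prescribe any retards $v(k)$ as in (ii). Then there are a matrix
with condition number $\kappa$, an initial gradient $g_0\ne0$ and weights with values in
$[1,W]$ for which the exact stepsizes give
\[
  \|g_k\|\ge\frac{\sigma_*^k}{\sqrt{86N}}\,\|g_0\|
  \qquad\text{for }0\le k\le K:=\lfloor N\gamma_\infty L\rfloor-N .
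\]
\end{theorem}
\begin{proof}
Let $q=\Gamma^{1/N}$, and define $\phi:\mathbb Z\to(0,\infty)$ by
\begin{equation}\label{profile}
  \phi(0)=1,\qquad \sigma_*\phi(u-1)=|q^{u-1/2}-1|\,\phi(u).
\end{equation}
Then $\phi$ increases up to $u=N$ and decreases afterwards. Since $\log(e^\xi-1)$ is concave,
the midpoint rule overestimates its integral, so
\[
  \frac{d_*}N\sum_{u=1}^N\log(q^{u-1/2}-1)\ge\Phi(d_*)=0 .
\]
It follows that $1\le\phi(N)\le\sigma_*^N$. We also have
\begin{equation}\label{sum}
  \Sigma:=\sum_{u\in\mathbb Z}\max\{1,q^u\}\phi(u)^2\le86N\phi(N)^2 .
\end{equation}
Indeed, $\phi(u)\le\sigma_*^u$ for $u\le0$, so these terms contribute at most $2$. Each term
with $1\le u\le2N$ is at most $\Gamma^2\phi(N)^2\le36\phi(N)^2$. For $u>2N$, each term is at
most $q/(\Gamma+1)^2\le1/4$ times the preceding one, so these terms contribute at most
$12\phi(N)^2$.

Take the eigenvalues $q^i$, indexed here by $0\le i\le K+N$, and put $g_0^{(i)}=\phi(i)$. If
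$q^{K+N}<\kappa$, add the eigenvalue $\kappa$ with a zero component. For $k<K$ let
$\alpha_k=q^{-k-1/2}$. By \eqref{profile} and induction,
\[
  |g_k^{(i)}|=\sigma_*^k\,\phi(i-k)\qquad(0\le k\le K).
\]
The component $i=k+N$ gives $\|g_k\|\ge\sigma_*^k\phi(N)$, while $\|g_0\|^2\le\Sigma$. This is
the stated growth.

It remains to realize these stepsizes as exact ones. Fix $k<K$, write $v=v(k)$, and put
\[
  T_-=\sum_{i\le k}(1-\alpha_kq^i)(g_v^{(i)})^2,\qquad
  T_+=\sum_{i>k}(\alpha_kq^i-1)(g_v^{(i)})^2 .
\]
All terms are positive, and
\[
  \frac1{2N}\le\frac{1-\Gamma^{-1/2}}N\le1-q^{-1/2}\le|1-\alpha_kq^i|\le\max\{1,q^{i-v}\}.
\]
Hence $T_\pm\le\sigma_*^{2v}\Sigma$. Since $1\le k+1-v\le N$, we have $\phi(k+1-v)\ge1$. The
terms $i=v$ and $i=k+1$ therefore give $T_\pm\ge\sigma_*^{2v}/(2N)$. By \eqref{sum}, both
$T_+/T_-$ and $T_-/T_+$ are at most $172N^2\sigma_*^{2N}\le W$. Let $\psi_k$ equal
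$T_+/\min\{T_-,T_+\}$ at the eigenvalues $q^i$ with $i\le k$, and $T_-/\min\{T_-,T_+\}$ at the
others. Its values lie in $[1,W]$, and $g_v^\top\psi_k(A)(I-\alpha_kA)g_v=0$. This says that
$\alpha_k^{-1}=\mu_{\psi_k}(g_v)$. For $k\ge K$ take $\psi_k=1$.
\end{proof}

Together, the two theorems determine the best constant for unrestricted switching.

\begin{corollary}\label{sharp}
There is an absolute constant $c_0$ such that, for all $\kappa\ge10$, $m\ge1$ and $W\ge1$,
\[
  \Bigl|\log C_\infty(\kappa,m,W)-\frac{\gamma_\infty}2\log\kappa\,\log W\Bigr|
  \le\log W+c_0\,m\log\kappa\,\log(30+\log W).
\]
\end{corollary}
\begin{proof}
Put $w=30+\log W$. All implied constants in this proof are absolute.

For the upper bound, take $\delta=1/w$, $\varepsilon=\delta\log(e/\delta)<0.15$ and
$D=d_*-\varepsilon-2/\kappa$. Then $D>1.35$ and $d>1.3$. We have $\Phi'\ge1$ on $[D,d_*]$, and
$\Phi(\delta)\ge\int_0^\delta\log\xi\,\mathrm d\xi=-\varepsilon$. Therefore
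\[
  \Phi(D)-\Phi(\delta)\le-\frac2\kappa\le-\frac{d}{\kappa-1}\le d\log\theta .
\]
Also $\tanh(D/2)\le D/2<0.9\le\theta$. Thus $\vartheta=\theta$. Since $dd_*>2$ and
$\delta\le\varepsilon$,
\[
  \frac Ld-\frac L{d_*}\le\frac L2\Bigl(\varepsilon+\delta+\frac2\kappa\Bigr)\le L\varepsilon+1 .
\]
Each of $\varepsilon\log W$, $\Lambda$ and $\log(e^\delta(1+1/\delta)^2)$ is $O(\log w)$. The
upper bound now follows from \eqref{upperbound}.

For the lower bound, let $N\ge0$ be the largest integer with $172N^2\sigma_*^{2N}\le W$. Then
$N\le\log W$, and maximality gives $N\log\sigma_*\ge\frac12\log W-O(\log w)$. If $N\ge m$,
Theorem \ref{lower} yields
\[
  \log C_\infty\ge(\gamma_\infty L-1)N\log\sigma_*-O(\log w)
  \ge\tfrac12(\gamma_\infty L-1)\log W-O(L\log w).
\]
If $N<m$, then $\log W=O(m\log w)$, and the trivial bound $C_\infty\ge1$ suffices.
\end{proof}

Theorem \ref{lower} uses a new weight at each step, whereas alternate and adaptive methods
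usually switch between just two rules. Two weights already force an exponent proportional to
$\log\kappa$, with a smaller coefficient. Define
\begin{equation}\label{gamma2}
  \gamma_2=\sup\Bigl\{\frac{\log(\sigma\rho)}{\log(\sigma/\rho)\,\log Q}\ :\
  0<\rho<1,\ \ \sigma\rho>1,\ \ Q=\frac{1+\sigma}{1-\rho}\Bigr\}.
\end{equation}
Here $Q>(1+1/\rho)/(1-\rho)\ge3+2\sqrt2>\Gamma$, so $0<\gamma_2<\gamma_\infty$. Numerical
maximization gives $\gamma_2\approx0.2266$, near $\rho=0.85$ and $\sigma=3.3$. This value is
not used in the proof.

\begin{theorem}\label{two}
For every $\varepsilon>0$ there is $\kappa_0$ with the following property. If
$\kappa\ge\kappa_0$ and $m\ge1$, then for all sufficiently large $W$,
\[
  \sqrt W^{\,(\gamma_2-\varepsilon)\log\kappa}\le C_2(\kappa,m,W)
  \le\sqrt W^{\,(\gamma_2+\varepsilon)\log\kappa}.
\]
The lower bound holds for $\sup_k\|g_k\|/\|g_0\|$ on a run with exact stepsizes and $v(k)=k$,
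and with a matrix of order $O(\log\kappa)$ that does not depend on $W$.
\end{theorem}
\begin{proof}
\emph{Step 1: a scalar inequality.} Let $\gamma=\gamma_2+\varepsilon/2$ and
$\tau(\Delta)=\frac12\max\{1-\gamma\Delta,0\}$. We claim that there is $\eta\in(0,1]$ such
that, for all sufficiently large $\kappa$,
\begin{equation}\label{scalar}
  (1-\tau(\Delta))\,\ell(t,\eta)+\tau(\Delta)\,\ell(t,\Delta+\eta)\le\log(1-1/\kappa)
  \qquad(1/\kappa\le t\le1,\ \Delta\ge0).
\end{equation}
The left side does not depend on $\Delta$ once $\Delta\ge1/\gamma$, so assume
$\Delta\le1/\gamma$. For $t\le t_*:=e^{-1-1/\gamma}$ it equals $\log(1-t)$, and \eqref{scalar}
holds. Let $G(t,\Delta,\eta)$ be its exponential, which extends continuously to the compact
set $[t_*,1]\times[0,1/\gamma]\times[0,1]$. With $\rho=1-t$ and $\sigma=te^\Delta-1$,
\[
  G(t,\Delta,0)=\rho^{1-\tau(\Delta)}\max\{\rho,\sigma\}^{\tau(\Delta)} .
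\]
If $\rho=0$ or $\sigma\le\rho$, this equals $\rho<1$. Otherwise $\Delta>0$ and
\[
  2\log G(t,\Delta,0)=\log(\sigma\rho)-\gamma\Delta\log(\sigma/\rho)<0 .
\]
The last inequality is clear if $\sigma\rho\le1$. If $\sigma\rho>1$, it follows from
\eqref{gamma2}, because $e^\Delta=Q$. By uniform continuity,
$\max_{t,\Delta}G(t,\Delta,\eta)<1$ for some $\eta>0$. This maximum is at most $1-1/\kappa$
for large $\kappa$, which proves the claim.

\emph{Step 2: the upper bound.} In this step $O(1)$ depends only on $\kappa$, $m$ and
$\varepsilon$. Call the weights $\psi^0$ and $\psi^1$, and fix $K$ with $g_K\ne0$. For
$a\in\{0,1\}$, the vectors $h_k^a=\psi^a(A)^{1/2}g_k$ obey the same recurrence as $g_k$, and so
they satisfy \eqref{band}. Apply Lemma \ref{edge} to $h_k^a$, with $1$ in place of $W$ and with
$\delta=\eta/2$, and round the resulting point down to a multiple of $\eta/2$. This gives
$y_k^a\in[0,L]$ with
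\[
  e^{y_k^a}\le\mu_{\psi^a}(g_k),\qquad
  \|h_k^a\|^2\le(1+2/\eta)^2\kappa\,P(h_k^a,[y_k^a,y_k^a+\eta]).
\]
Put
\[
  Y_k^a=\min_{k\le j\le K}y_j^a,\qquad V_k^a=\tfrac12\log P(h_k^a,[Y_k^a,Y_k^a+\eta]).
\]
The number $V_k^a$ is finite, since its band contains a nonzero component at some time
$j\ge k$. We have $Y_k^a=y_k^a$ if $k=K$ or $Y_{k+1}^a>Y_k^a$. Hence
\begin{align}
  V_k^a&\le\log\|h_k^a\|\le\log\|g_k\|+\tfrac12\log W&&\text{for all }k,\label{Va}\\
  V_k^a&\ge\log\|h_k^a\|-O(1)\ge\log\|g_k\|-O(1)&&\text{if }k=K\text{ or }Y_{k+1}^a>Y_k^a.
  \label{Vb}
\end{align}
No step multiplies a component by more than $\kappa$ in modulus. Using \eqref{Va} and
\eqref{Vb} when the band moves, we conclude that
\begin{equation}\label{Vc}
  V_{k+1}^a\le V_k^a+O(1)\qquad\text{for all }k<K .
\end{equation}

Let $a(k)=0$ if $Y_k^0\le Y_k^1$, and $a(k)=1$ otherwise. Split $\{0,\dots,K\}$ into maximal
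intervals on which $a(k)$ is constant, and call them phases. Let $\Delta_l$ be the largest
value of $|Y_k^0-Y_k^1|$ in phase $l$. Let $Z_l$ be the value of $\min\{Y_k^0,Y_k^1\}$ at the
start of phase $l$, and put $Z_{l+1}=L$ if $l$ is the last phase. Both sequences are
nondecreasing, and the larger one in phase $l$ is the smaller one in phase $l+1$. So both lie
in $[Z_l,Z_{l+1}]$ during phase $l$, and therefore $\sum_l\Delta_l\le L$. For $k$ in phase $l$,
put $\tau_l=\tau(\Delta_l)$ and
\[
  U_k=(1-\tau_l)V_k^{a(k)}+\tau_lV_k^{1-a(k)} .
\]

Call step $k$ regular if neither $Y^0$ nor $Y^1$ changes between the indices
$\max\{k+1-m,0\}$ and $k+1$. Each sequence changes at most $2L/\eta$ times, so only $O(1)$
steps are irregular. At a regular step, Property SB gives
$t=\alpha_k\exp(Y_k^{a(k)})\in[1/\kappa,1]$. Then \eqref{band} and \eqref{scalar} give
$U_{k+1}\le U_k+\log\theta$. At an irregular step inside a phase, \eqref{Vc} gives
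$U_{k+1}\le U_k+O(1)$. Finally, suppose that step $k$ leads from phase $l$ to phase $l+1$, and
let $a=a(k)$. Then $Y_{k+1}^a>Y_k^a$, so the step is irregular, and \eqref{Va}--\eqref{Vc} give
\begin{align*}
  U_{k+1}-U_k&\le(1-\tau_l-\tau_{l+1})(V_k^{1-a}-V_k^a)+O(1)\\
  &\le\tfrac14\gamma(\Delta_l+\Delta_{l+1})\log W+O(1).
\end{align*}
Here we used $0\le1-\tau_l-\tau_{l+1}\le\gamma(\Delta_l+\Delta_{l+1})/2$. Sum over $k$, and use
\eqref{Va} at $k=0$ and \eqref{Vb} at $k=K$. The result is
\[
  \log\frac{\|g_K\|}{\theta^K\|g_0\|}\le\tfrac12(1+\gamma L)\log W+O(1).
\]
If $\varepsilon L>2$, this gives the upper bound for large $W$.

\emph{Step 3: a reference run.} Fix $\rho$, $\sigma$ and $Q$ as in \eqref{gamma2}, and fix
$1<B<\sqrt{\sigma\rho}$. Let $T=\lfloor L/\log Q\rfloor-1$, which is positive for large
$\kappa$. From now on the implied constants depend only on $\rho$, $\sigma$, $B$ and $\kappa$.
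For $0\le j\le T$, let $\nu_j=Q^j/(1-\rho)$, and let pair $j$ consist of the eigenvalues
$(1\pm\rho)\nu_j$, which lie in $[Q^j,Q^{j+1})$. Add the eigenvalue $\kappa$ with a zero
component, and ignore it in what follows. The stepsize $1/\nu_j$ multiplies the components of
pair $j$ by $\pm\rho$, those of earlier pairs by numbers in $(0,1)$, and those of later pairs
by numbers of modulus at least $\sigma$.

Put $p=\lfloor\log W/\log(\sigma/\rho)\rfloor$. The reference run $\bar g_k$ has stages
$j=0,\dots,T-1$, and stage $j$ consists of $p$ steps of size $1/\nu_j$. Choose $\bar g_0$ so
that, for each $j\le T$, both components of pair $j$ have modulus $B^{jp}$ at time $jp$. Since
$B<\sigma$,
\begin{equation}\label{refgrowth}
  \|\bar g_0\|\le\sqrt{2T+2},\qquad\|\bar g_{Tp}\|\ge B^{Tp}.
\end{equation}
During stage $j$, the components of pair $j$ have a common modulus, which is at least
$(B^j\rho)^p$. Relative to it, the moduli of the other components are at most
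\[
  B^{-p}\ \text{ in pairs }i<j,\qquad
  (B/\rho)^p\ \text{ in pair }j+1,\qquad
  \bigl(B^2/(\sigma\rho)\bigr)^p\ \text{ in pairs }i\ge j+2 .
\]
Assign to stage $j$ the weight $\psi$ that equals $W$ on the pairs with the parity of $j$, and
$1$ elsewhere. Only two weights occur. As $W\ge(\sigma/\rho)^p$, the pairs other than $j$
contribute a fraction $O(\beta^p)$ of $\bar g_k^\top\psi(A)\bar g_k$ during stage $j$, where
$\beta=\max\{1/B,\,B^2/(\sigma\rho)\}<1$.

\emph{Step 4: the exact run.} Start from $g_0=\bar g_0$, and use the exact stepsizes with these
weights and $v(k)=k$. Let $E_k=\max_i\bigl|\log|g_k^{(i)}/\bar g_k^{(i)}|\bigr|$, so that
$E_0=0$. In stage $j$, let $e^{z_k}$ be the modulus of the upper component of pair $j$ divided
by that of its lower component. Then $|z_k|\le2E_k$. The Rayleigh quotient of this pair alone
is $\nu_j(1+\rho\tanh z_k)$. A step with that inverse stepsize would change the ratio to
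\[
  e^{z_k}\frac{1-\tanh z_k}{1+\tanh z_k}=e^{-z_k}.
\]
As long as $E_k\le1$, Step 3 shows that
\[
  \alpha_k^{-1}=\nu_j(1+\rho\tanh z_k)+O(\beta^p).
\]
For large $p$ this number lies in a fixed compact interval strictly between the eigenvalues of
pair $j$. On that interval each function $\nu\mapsto\log|1-\lambda_i/\nu|$ is Lipschitz. Hence
\[
  z_{k+1}=-z_k+O(\beta^p),\qquad E_{k+1}\le E_k+O(|z_k|+\beta^p).
\]
It follows that $|z_k|=O(E_{jp}+p\beta^p)$ and $E_{k+1}=O(pE_{jp}+p^2\beta^p)$ throughout stage
$j$. By induction on $j$, we get $E_k=O(p^{T+1}\beta^p)$ for each $k\le Tp$ such that
$E_0,\dots,E_{k-1}\le1$. This bound tends to zero as $p\to\infty$. So for large $W$ we have
$E_k\le1$ for all $k\le Tp$.

By \eqref{refgrowth}, $\|g_{Tp}\|/\|g_0\|\ge B^{Tp}/(e\sqrt{2T+2})$. Therefore
\[
  \liminf_{W\to\infty}\frac{\log(\|g_{Tp}\|/\|g_0\|)}{\log\sqrt W}
  \ge\frac{\log B^2}{\log(\sigma/\rho)}\Bigl(\frac L{\log Q}-2\Bigr).
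\]
Choose $\rho$ and $\sigma$ nearly optimal in \eqref{gamma2}, and $B^2$ close to $\sigma\rho$.
Then the right side exceeds $(\gamma_2-\varepsilon)L$ for all large $\kappa$.
\end{proof}

\begin{remark}
The lower bounds concern the worst choice of weights. If every $\psi_k$ is nondecreasing, then
$\mu_{\psi_k}(g)\ge\mu_1(g)$ by Chebyshev's sum inequality, so Property SB holds with $W=1$.
This covers switching between the two BB stepsizes, and also the weights $z^{\rho(k)}$ with
$\rho(k)\ge0$ treated in \cite{fmmr,nh,lh}. Theorems \ref{lower} and \ref{two} show that the
mild behavior of those methods under switching does not extend to general weights.
\end{remark}

\section{Some discussions}\label{disc}
We have shown that the weight in Property B may change at every step, within a fixed range
$[1,W]$, without affecting the rate and with a constant free of the dimension. The factor
$\sqrt W$ in \eqref{one} must then be raised to a power proportional to $\log\kappa$. We found
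the leading coefficient of this power for two weights and for arbitrarily many.

The same exponents govern the iterates and the function values. If $x^*=A^{-1}b$, then
$x_k-x^*=A^{-1}g_k$ and $f(x_k)-f(x^*)=\frac12g_k^\top A^{-1}g_k$. So both
\[
  \frac{\|x_k-x^*\|}{\|x_0-x^*\|}\qquad\text{and}\qquad
  \Bigl(\frac{f(x_k)-f(x^*)}{f(x_0)-f(x^*)}\Bigr)^{1/2}
\]
are within a factor $\kappa$ of $\|g_k\|/\|g_0\|$, and this factor does not involve $W$.

Theorem \ref{upper} also allows the weights to degenerate slowly, because its proof uses only
the steps taken before the iterate being estimated. Suppose that $\psi_k$ has values in
$[1,W_k]$, where $W_k$ is nondecreasing and $\log W_k=o(k)$. Applying \eqref{upperbound} with
$W=W_k$ and $\vartheta=\theta$ gives $\limsup_k\|g_k\|^{1/k}\le\theta$.

Two questions remain open. For $3\le s<\infty$ we know only that $C_2\le C_s\le C_\infty$, and
it would be interesting to find the coefficient of $\log\kappa$ for each $s$. Also, the matrix
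behind the lower bound in Corollary \ref{sharp} has order proportional to
$\log\kappa\,\log W$, and we have not determined the best exponent when $n$ and $\kappa$ are
both fixed.

\end{document}
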